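# Upper and Lower Complexity Bounds for $q$-Coordinate Methods in Linearly Constrained Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a convex function on $\mathbb R^n$, whose gradient is coordinatewise Lipschitz with constant $L$, subject to $m$ linear equations and to bounds on the variables. We ask how many iterations are needed when every iterate is feasible and only $q>m$ variables may change at a time. Let $\kappa=LD^2/\varepsilon\ge2$, where $\varepsilon$ is the accuracy and $D$ bounds the $\ell_1$-distance to a solution. Let $S\ge1$ bound the same distance measured relative to the bounds, and let $T=\min\{\kappa,\sqrt{\kappa\ln n}\}$. Given $L$, $D$ and $S$, a randomized nonmonotone method needs $O((\kappa+S\ln\kappa+qT)/(q-m))$ iterations, for every constraint matrix. For $n\ge m+\kappa+S$, we prove a lower bound for all randomized first-order methods of this type. It matches up to a factor $O(\ln^2\kappa)$ when $q\ge2m$ or $\kappa\ge m^2\ln n$. The main tool is a random rounding that preserves the equations exactly and affects the objective about as little as independent rounding does.

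**Keywords** Decomposition methods · Linear constraints · Rate of convergence · Randomized rounding · Lower complexity bounds

## 1 Introduction

A decomposition method changes a small *working set* of variables at each iteration. This is attractive when the gradient is cheap to update after a sparse change. For a quadratic objective, changing $q$ variables requires only $q$ columns of the Hessian. Without coupling constraints, rates are known for random selection [2], and greedy selection has rates that do not involve the dimension when distances are measured in the $\ell_1$-norm [3].

Coupling constraints arise in the training of support vector machines (SVMs), where working sets of size two [4] and larger [5] are standard. Polynomial iteration bounds were proved for this problem in [6], and for convex quadratic programs with several equations in [7]. Bounds of order $n^2/\varepsilon$ for smooth convex objectives were obtained with greedy selection in [8] and with random pairs in [9].

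Beck [1] studied a greedy 2-coordinate method for one equation and bounds. In the convex case with lower bounds only, he proved the rate $O(n^2/k)$. He then asked whether several equations can be handled, whether two-sided bounds can be allowed, and whether the dimension can be removed from the estimate.

Dimension-free rates are known in related settings. Ramesh et al. [10] obtained one for a sum constraint and two-sided bounds under a Polyak–Łojasiewicz condition, with steps that may change more than two variables. On the simplex, conditional gradient methods have a dimension-free $O(1/k)$ rate, which sparsity shows to be optimal [11]. Their pairwise versions [12, 13] are 2-coordinate methods there. Dubois-Taine et al. [14] accelerated conditional gradient methods by adding many sampled vertices per iteration. On a general polyhedron, however, none of these methods keeps the working set within a prescribed size.

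In this paper, we treat Beck's three questions together, as questions about the whole class of methods with working sets of size $q$. In the notation of the abstract, we show that the optimal worst-case number of iterations is
$$
\frac{\kappa+S}{q-m}+\min\{\kappa,\sqrt{\kappa\ln n}\}
$$
up to a factor $O(\ln^2\kappa)$, provided that $n\ge m+\kappa+S$ and that $q\ge2m$ or $\kappa\ge m^2\ln n$. In this range, each equation costs one place in the working set, and the remaining places give a linear speedup until the accelerated full-gradient rate is reached. Neither a condition number of the constraints nor a bound on the gradient appears. In particular, working sets of size $m+1$, the direct analogue of pairs, can be slower by a factor of order $m$ than working sets of size $2m$ (Sect. 7.3).

Our method differs from the greedy method of [1]. It is randomized and nonmonotone, and it needs the parameters $L,D,S$. We count iterations and changes of variables, not the arithmetic spent on choosing them.

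Several ingredients come from earlier work. The outer scheme is the optimistic averaging scheme of [15, 16]. The rounding builds on martingale walks in a null space [17, 18], and especially on Bansal's idea of keeping such a walk nearly isotropic [19]. We use spherical steps, which control nonquadratic objectives as well. Dyadic step sizes were used to maintain feasibility in [12]. The lower bounds extend the sparsity argument of [11] and use the local smoothing of Guzmán and Nemirovski [20].

The setting and the main theorem are given in Sect. 2, and preliminaries in Sect. 3. The rounding is developed in Sect. 4, and the method is analyzed in Sect. 5. The lower bounds are proved in Sect. 6, and Sect. 7 contains examples.

## 2 Problem Formulation and Setting

We write $e_i$ for the $i$-th unit vector and $\|x\|_0$ for the number of nonzero entries of $x$. For a scalar $t$, we put $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

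The problem is
$$
\text{(P)}\qquad f^*=\min\{f(x):x\in X\},\qquad X=\{x\in\mathbb R^n:Ax=b,\ l\le x\le u\}.
$$
Here $n\ge3$, $m\ge1$, and $A\in\mathbb R^{m\times n}$ has arbitrary rank. The bounds may be infinite. A point $x^0\in X$ is given.

**Assumption 1** *The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and*
$$
|\nabla_if(x+te_i)-\nabla_if(x)|\le L|t|\qquad\text{for all }x,\ t,\ i.
$$

Different constants for different coordinates can be equalized by rescaling the variables, since $A$ is arbitrary.

### 2.1 The Relative Distance and the Class of Methods

For $y\in X$, define the *relative distance*
$$
s(y)=\sum_{i:\,y_i>x_i^0}\frac{y_i-x_i^0}{u_i-x_i^0}+\sum_{i:\,y_i<x_i^0}\frac{x_i^0-y_i}{x_i^0-l_i},
$$
where a term with an infinite denominator is zero. Each variable contributes the fraction of its available room that it uses. The function $s$ is convex and continuous on $X$, and $s(y)\le\|y-x^0\|_0\le n$.

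**Assumption 2** *Problem* (P) *has an optimal solution in the set*
$$
Z=\{y\in X:\ \|y-x^0\|_1\le D,\ s(y)\le S\}.
$$

A *$q$-coordinate method* starts at $x^0$ and generates points of $X$, each differing from its predecessor in at most $q$ coordinates. It knows $X,L,D,S$ and may use randomness. It learns about $f$ only through the values and gradients at the points it generates.

Fix $n,m,q,L,D,S$ and $\varepsilon>0$. Let $N^*$ be the smallest $N$ for which some $q$-coordinate method has the following property: on every instance satisfying Assumptions 1 and 2, with probability at least $9/10$, it reaches a point with $f(x)\le f^*+\varepsilon$ within $N$ iterations.

We require $q>m$, since for a generic matrix no feasible move has smaller support.

### 2.2 The Main Result

Put
$$
\kappa=\frac{LD^2}{\varepsilon},\qquad T=\min\{\kappa,\sqrt{\kappa\ln n}\}.
$$

**Theorem 2.1** *Let $q>m$, $\kappa\ge2$ and $S\ge1$.*

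(a) *For every $n\ge3$,*
$$
N^*=O\left(\frac{\kappa+S\ln\kappa+mT}{q-m}+T\right).
$$

(b) *If $n\ge m+\kappa+S$, then*
$$
N^*=\Omega\left(\frac{\kappa+S}{q-m}+\frac{T}{\ln^2\kappa}\right).
$$

If $q\ge2m$, then $mT/(q-m)\le T$. If $\kappa\ge m^2\ln n$, then $mT\le\kappa$. In either case the two bounds agree up to a factor $O(\ln^2\kappa)$.

## 3 Mathematical Preliminaries

We begin with a standard consequence of coordinatewise smoothness.

**Lemma 3.1** *Under Assumption 1, for all $x,y\in\mathbb R^n$,*
$$
\frac1{2L}\|\nabla f(y)-\nabla f(x)\|_\infty^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|_1^2. \tag{1}
$$

*Proof* Denote the middle expression by $F(y)$. The function $F$ is nonnegative and satisfies Assumption 1. Hence
$$
0\le F\big(y-L^{-1}\nabla_iF(y)e_i\big)\le F(y)-\frac{(\nabla_iF(y))^2}{2L}
$$
for every $i$, which is the first inequality. For the second, $y$ is a convex combination of the points $x\pm\|y-x\|_1e_i$, and $F\le\frac L2\|y-x\|_1^2$ at each of them. □

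We use two known facts about $p$-norms [21]. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$. For $p\ge2$,
$$
\|v+d\|_p^2\le\|v\|_p^2+\langle\nabla(\|\cdot\|_p^2)(v),d\rangle+(p-1)\|d\|_p^2. \tag{2}
$$
For $p=1+1/\ln n$, we have $\|z\|_p\le\|z\|_1\le e\|z\|_p$. With this $p$, the function
$$
\omega(z)=4\ln n\,\|z\|_p^2
$$
is therefore 1-strongly convex with respect to $\|\cdot\|_1$, and $\omega(z)\le4\ln n\,\|z\|_1^2$.

The next lemma converts a count of changed variables into a count of iterations. The case $q=m+1$ is the conformal decomposition of Rockafellar [22].

**Lemma 3.2** *Let $x,y\in X$ and $q>m$. One can move from $x$ to $y$ through points of $X$ in at most $\lceil\|y-x\|_0/(q-m)\rceil$ steps, each changing at most $q$ coordinates.*

*Proof* Let $d=y-x$, and let $I$ be its support. The claim is clear if $|I|\le q$. Otherwise, consider the linear program
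$$
\max\Big\{\sum_{i\in I}\mu_i:\ \sum_{i\in I}\mu_id_iAe_i=0,\ \ 0\le\mu_i\le1\Big\}.
$$
After redundant equations are removed, $m'\le m$ remain. The unique optimal solution is $\mu=(1,\dots,1)$.

Apply the bounded-variable simplex method with an anticycling rule, under which it terminates [23]. Start at $\mu=0$ with any basis, and count the nonbasic variables at their upper bound. This count is initially zero and changes by at most one per pivot. Its final value is $|I|-m'>q-m$. It therefore equals $q-m$ at some basic solution $\mu$.

This $\mu$ has at most $q$ nonzero entries, and at least $q-m$ of them equal one. The point $x+\sum_i\mu_id_ie_i$ is feasible, differs from $x$ in at most $q$ coordinates, and differs from $y$ in at most $|I|-(q-m)$ coordinates. The result follows by induction. □

## 4 Rounding Under Linear Equations

Unbiased independent rounding of the coordinates increases the expected value of $f$ by at most $L/2$ times the total variance. However, it violates the equations. Rounding along null vectors with $m+1$ nonzero entries preserves the equations, but the curvature along such a unit vector can be $(m+1)L$. We avoid this loss by moving isotropically in a null space whose dimension is at least half the size of its support.

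**Procedure ROUND**

**Input:** $\tau>0$, a box $C=\prod_i[\alpha_i,\beta_i]$ with $0\le\beta_i-\alpha_i\le\tau$, and $w\in C$.

**Initialization:** $x=w$ and $\rho=\tau/(2nm^2)$. An index $i$ is called *free* if $\alpha_i<x_i<\beta_i$.

**General Step** (repeated while there are at least $2m$ free indices): Let $J$ consist of the first $2m$ free indices, and let $V=\{v:Av=0,\ v_i=0\text{ for }i\notin J\}$.

- *Sphere step.* If $x+\rho v\in C$ for every Euclidean unit vector $v\in V$, draw such a $v$ uniformly and replace $x$ by $x+\rho v$.
- *Chord step.* Otherwise, take a unit vector $v\in V$ with $x+\rho v\notin C$. Let $t_1,t_2>0$ be the largest numbers with $x+t_1v\in C$ and $x-t_2v\in C$. Move to $x+t_1v$ with probability $t_2/(t_1+t_2)$, and to $x-t_2v$ otherwise.

The procedure does not use the objective function.

**Theorem 4.1** *Procedure ROUND terminates almost surely. Its output $x\in C$ has the following properties.*

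(a) *$Ax=Aw$ and $\mathbb Ex=w$.*

(b) *Fewer than $2m$ indices are free.*

(c) *If $F$ satisfies Assumption 1 with constant $L_F$, then*
$$
\mathbb EF(x)-F(w)\le L_F\big(\mathbb E\|x-w\|_2^2+\tau^2\big).
$$

*Proof* The successive points form a bounded martingale with increments in the null space of $A$. Each chord step reduces the number of free indices, and an index never becomes free again. Thus there are at most $n$ chord steps.

Let $\nu$ be the number of sphere steps. By orthogonality of martingale increments, $\rho^2\mathbb E\nu\le n\tau^2$, so the procedure terminates almost surely. Bounded convergence gives (a), together with
$$
\rho^2\,\mathbb E\nu\le\mathbb E\|x-w\|_2^2. \tag{3}
$$
Property (b) is the stopping rule.

For (c), we may assume that $F$ is twice continuously differentiable. Indeed, mollification preserves Assumption 1 and approximates $F$ uniformly on compact sets.

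Consider a sphere step from a point $y$, and put $d=\dim V\ge m$. Since $\nabla^2F$ is positive semidefinite, its trace on $V$ is at most its trace on the larger space $\mathbb R^J$. The Laplacian of $F$ along $V$ therefore satisfies
$$
\Delta_VF\le\sum_{i\in J}\nabla^2_{ii}F\le2mL_F.
$$
Let $M(t)$ be the mean of $F$ over the sphere of radius $t$ about $y$ in $y+V$. By the divergence theorem, $M'(t)$ equals $t/d$ times the mean of $\Delta_VF$ over the corresponding ball. Hence $M'(t)\le2L_Ft$. The expected increase of $F$ in a sphere step is thus at most $L_F\rho^2$.

In a chord step, $t_1<\rho$, $t_2\le\tau\sqrt{2m}$ and $\|v\|_1^2\le2m$. The signed step length has mean zero and variance $t_1t_2$. By (1), the expected increase of $F$ is at most
$$
\frac{L_F}2\|v\|_1^2\,t_1t_2\le L_F\,m\sqrt{2m}\,\rho\tau\le\frac{L_F\tau^2}{n}.
$$
Summing over all steps and using (3) proves (c). □

*Remark 4.1* The expected number of steps is at most $n+4n^3m^4$. For $m=1$, one can use chord steps only, along any unit vector of $V$. Indeed, $\|v\|_1^2\le2$ then bounds the expected increase of $F$ by $L_F$ times the variance of the step. In that case the rounding takes $O(n)$ operations.

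## 5 A $q$-Coordinate Method for Solving (P)

In this section, we translate the variables so that $x^0=0$. Then $l\le0\le u$, and $Z$ is a compact convex set containing $0$.

### 5.1 Description of the Method

The method keeps all but $2m$ variables on a grid. A short dense step followed by rounding then changes only a few variables.

Fix a parameter $Q\ge m$. For $k\ge1$, let
$$
\tau_k=\frac{D}{Q\,2^{\lceil\log_2k\rceil}},\qquad\text{so that}\qquad\frac D{2Qk}\le\tau_k\le\frac D{Qk}. \tag{4}
$$
If $0<u_i<\infty$, let $\overline\delta_{ki}$ be the largest of the numbers $u_i,u_i/2,u_i/4,\dots$ that does not exceed $\tau_k$. If $u_i\in\{0,\infty\}$, let $\overline\delta_{ki}=\tau_k$. Define $\underline\delta_{ki}$ in the same way from $|l_i|$, and put
$$
\varphi_{ki}(t)=\frac{t^+}{\overline\delta_{ki}}-\frac{t^-}{\underline\delta_{ki}},\qquad G_{ki}=\{t\in[l_i,u_i]:\varphi_{ki}(t)\in\mathbb Z\}.
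$$
The grid $G_{ki}$ contains $0$ and the finite bounds. Its spacing is at most $\tau_k$, and $G_{ki}\subseteq G_{k+1,i}$.

For $w\in X$, the *cell* $C_k(w)$ is the smallest box that contains $w$ and whose $i$-th side has its endpoints in $G_{ki}$ for every $i$. It lies within the bounds and within one closed orthant.

**The Rounded Averaging Method**

**Input:** $L,D,S$, a number of rounds $N$, and parameters $Q\ge m$ and $\lambda\in\{0,4L\}$.

**Initialization:** $x^0=0$ and $g^0=\nabla f(x^0)$.

**Round $k$** ($k=1,\dots,N$):

(a) Choose
$$
z^k\in\operatorname*{argmin}_{z\in Z}\Big\{\Big\langle kg^{k-1}+\sum_{j=1}^{k-1}jg^j,\ z\Big\rangle+\lambda\omega(z)\Big\}.
$$

(b) Set $w^k=(1-\theta_k)x^{k-1}+\theta_kz^k$, where $\theta_k=2/(k+1)$.

(c) Let $x^k$ be the output of ROUND with input $\tau_k$, $C_k(w^k)$ and $w^k$.

(d) Move from $x^{k-1}$ to $x^k$ as in Lemma 3.2, and set $g^k=\nabla f(x^k)$.

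By induction, $w^k$ and $x^k$ are feasible. The objective is never evaluated at the auxiliary vectors $z^k$ and $w^k$. The points visited in step (d) therefore define a $q$-coordinate method.

### 5.2 Convergence

We first record how the rounding affects distances from $x^0$.

**Lemma 5.1** *Let $\psi(x)=\sum_i(c_ix_i^++c_i'x_i^-)$ with $c_i,c_i'\ge0$. Then, for all $k\ge1$,*
$$
\mathbb E\psi(x^k)=\mathbb E\psi(w^k)\le\max_{z\in Z}\psi(z).
$$
*In particular, $\mathbb E\|x^k\|_1\le D$.*

*Proof* The function $\psi$ is linear on each cell, so the equality follows from Theorem 4.1(a). The inequality follows by induction from the convexity of $\psi$ and step (b). □

**Lemma 5.2** *Let $a_k=k(k+1)/2$. Under Assumption 1,*
$$
a_k\,\mathbb E\langle g^k,x^k-w^k\rangle\le\frac{16LD^2}{Q}.
$$

*Proof* Let $\mathbb E_k$ denote expectation conditional on everything preceding the $k$-th rounding, and put $\xi=x^k-w^k$. By convexity,
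$$
\langle g^k,\xi\rangle\le f(2x^k-w^k)-f(x^k).
$$
Jensen's inequality gives $\mathbb E_kf(x^k)\ge f(w^k)$. The function $F(x)=f(2x-w^k)$ satisfies Assumption 1 with constant $4L$. Hence Theorem 4.1(c) yields
$$
\mathbb E_k\langle g^k,\xi\rangle\le4L\big(\mathbb E_k\|\xi\|_2^2+\tau_k^2\big). \tag{5}
$$

Let $[\alpha_i,\beta_i]$ be the $i$-th side of the cell. Since $x_i^k$ lies in this interval and has conditional mean $w_i^k$,
$$
\mathbb E_k\xi_i^2\le(w_i^k-\alpha_i)(\beta_i-w_i^k).
$$
The right-hand side is always at most $\tau_k^2/4$. If $x_i^{k-1}\in G_{ki}$, it is also at most $\tau_k|w_i^k-x_i^{k-1}|$. By Theorem 4.1(b) and the nesting of the grids, the latter case covers all but at most $2m-1$ indices.

By Lemma 5.1, $\mathbb E\|w^k-x^{k-1}\|_1\le2\theta_kD$. Using (4) and $m\le Q$, we obtain
$$
\mathbb E\|\xi\|_2^2+\tau_k^2\le2\theta_kD\tau_k+2m\tau_k^2\le\frac{8D^2}{Qk(k+1)}.
$$
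Substitution in (5) completes the proof. □

**Theorem 5.1** *Under Assumption 1, for every $y\in Z$,*
$$
\mathbb Ef(x^N)-f(y)\le\frac{32LD^2}{QN}+
\begin{cases}36LD^2\ln n/N^2,&\lambda=4L,\\ 16LD^2/N,&\lambda=0.\end{cases}
$$

*Proof* Put $\gamma_k=\|g^k-g^{k-1}\|_\infty$. By (1) and convexity,
$$
f(x^k)-f(x^{k-1})\le\langle g^k,x^k-x^{k-1}\rangle-\frac{\gamma_k^2}{2L},\qquad f(x^k)-f(y)\le\langle g^k,x^k-y\rangle.
$$
Multiply these inequalities by $a_{k-1}$ and $k$, respectively, and add them. Since $a_kw^k=a_{k-1}x^{k-1}+kz^k$, we get
$$
a_kf(x^k)-a_{k-1}f(x^{k-1})-kf(y)\le k\langle g^k,z^k-y\rangle+a_k\langle g^k,x^k-w^k\rangle-\frac{a_{k-1}\gamma_k^2}{2L}. \tag{6}
$$

To bound the first term on the right, define
$$
\Psi_k(z)=\sum_{j=1}^kj\langle g^j,z\rangle+\lambda\omega(z).
$$
Let $v^k$ minimize $\Psi_k$ on $Z$, with value $\Psi_k^*$, and put $r_k=\|v^k-z^k\|_1\le2D$. The point $z^k$ minimizes the $\lambda$-strongly convex function $\Psi_{k-1}+k\langle g^{k-1},\cdot\rangle$ on $Z$. Therefore,
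$$
\begin{aligned}
\Psi_k^*&\ge\Psi_{k-1}(z^k)+k\langle g^{k-1},z^k\rangle+\frac\lambda2r_k^2+k\langle g^k-g^{k-1},v^k\rangle\\
&\ge\Psi_{k-1}^*+k\langle g^k,z^k\rangle+\frac\lambda2r_k^2-k\gamma_kr_k.
\end{aligned}
$$
Sum over $k$ and use $\Psi_0^*=0$ and $\Psi_N^*\le\Psi_N(y)$. Combining the result with the sum of (6) gives
$$
a_N\big(f(x^N)-f(y)\big)\le\lambda\omega(y)+\sum_{k=1}^NR_k+\sum_{k=1}^Na_k\langle g^k,x^k-w^k\rangle, \tag{7}
$$
where
$$
R_k=k\gamma_kr_k-\frac{a_{k-1}\gamma_k^2}{2L}-\frac\lambda2r_k^2.
$$

By (1), $\gamma_1\le L\|x^1\|_1$, so $\mathbb ER_1\le2LD^2$. For $k\ge2$, maximizing over $\gamma_k$ gives
$$
R_k\le\Big(\frac{Lk}{k-1}-\frac\lambda2\Big)r_k^2\le\Big(2L-\frac\lambda2\Big)r_k^2.
$$
Thus the expectation of $\lambda\omega(y)+\sum_kR_k$ is at most $18LD^2\ln n$ if $\lambda=4L$, and at most $8NLD^2$ if $\lambda=0$. By Lemma 5.2, the last sum in (7) has expectation at most $16NLD^2/Q$. Division by $a_N$ proves the theorem. □

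### 5.3 The Number of Iterations

A variable with little room can be changed by an arbitrarily short step. To count such changes, we charge each movement toward $x^0$ to an earlier movement away from it.

**Theorem 5.2** *The rounded averaging method satisfies*
$$
\mathbb E\sum_{k=1}^N\|x^k-x^{k-1}\|_0\le36QN+7S\ln(N+1).
$$

*Proof* Let $\psi_k(x)=\sum_i|\varphi_{ki}(x_i)|$. For $u_i>0$, the construction gives $1/\overline\delta_{ki}\le1/u_i+2/\tau_k$, and the same holds on the negative side. Hence
$$
\psi_k(z)\le s(z)+\frac{2\|z\|_1}{\tau_k}\le S+4Qk\qquad\text{for }z\in Z. \tag{8}
$$

Fix $k$ and $i$. Abbreviate $\varphi=\varphi_{ki}$, and put
$$
\chi=\varphi(x_i^{k-1}),\qquad\chi'=\varphi(w_i^k),\qquad\zeta=\varphi(z_i^k).
$$
The functions $\varphi^+$ and $\varphi^-$ are convex and nonnegative, so $(\chi')^\pm-\chi^\pm\le\theta_k\zeta^\pm$. The identity $|t|=2t^+-t$ then gives
$$
|(\chi')^\pm-\chi^\pm|\le2\theta_k\zeta^\pm+\chi^\pm-(\chi')^\pm.
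$$
Adding the inequalities for the two signs, we obtain
$$
|\chi'-\chi|\le2\theta_k|\zeta|+|\chi|-|\chi'|. \tag{9}
$$

Suppose that $x_i^{k-1}\in G_{ki}$. Then $t\mapsto|\varphi(t)-\chi|$ is affine on the $i$-th side of $C_k(w^k)$, because the interior of that side contains neither $0$ nor $x_i^{k-1}$. Consequently,
$$
\mathbb E_k|\varphi(x_i^k)-\chi|=|\chi'-\chi|.
$$
If $x_i^k$ is also in $G_{ki}$ and differs from $x_i^{k-1}$, then $|\varphi(x_i^k)-\chi|\ge1$. There are fewer than $4m$ indices for which one of the two values is off the grid. Summing (9) over all $i$, and using (8) and Lemma 5.1, we get
$$
\mathbb E\|x^k-x^{k-1}\|_0\le4m+2\theta_k(S+4Qk)+\mathbb E\psi_k(x^{k-1})-\mathbb E\psi_k(x^k).
$$

Over $k=1,\dots,N$, the first two terms sum to at most $20QN+4S\ln(N+1)$. For the remaining terms, note that $\psi_1(x^0)=0$, and that $\psi_{k+1}=\psi_k$ unless $k\in\{1,2,4,\dots\}$. By telescoping, (8) and Lemma 5.1, their sum is at most
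$$
\sum_{k=2^j<N}\mathbb E\psi_{k+1}(x^k)\le\sum_{k=2^j<N}(S+8Qk)\le3S\ln(N+1)+16QN.
$$
Adding the two estimates proves the claim. □

**Corollary 5.1** *Let Assumptions 1 and 2 hold, and let $\kappa\ge2$ and $q>m$. Choose $N=\lceil32T\rceil$ and $Q=m+64\kappa/N$. Choose $\lambda=4L$ if $\ln n\le\kappa$, and $\lambda=0$ otherwise. Then $\mathbb Ef(x^N)-f^*\le\varepsilon$, and the method uses*

(a) *$O(T)$ gradient evaluations;*

(b) *$O\big((\kappa+S\ln\kappa+mT)/(q-m)+T\big)$ iterations in expectation.*

*Proof* Each of the two terms in Theorem 5.1 is at most $\varepsilon/2$, and there are $N+1$ gradient evaluations. By Lemma 3.2, the number of iterations is at most
$$
N+\frac1{q-m}\sum_{k=1}^N\|x^k-x^{k-1}\|_0.
$$
Now apply Theorem 5.2, with $QN=mN+64\kappa$ and $\ln(N+1)=O(\ln\kappa)$. □

*Proof of Theorem 2.1(a)* Apply Corollary 5.1 with $\varepsilon/20$ in place of $\varepsilon$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/20$. The number of iterations exceeds 20 times its expectation with probability at most $1/20$. □

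## 6 Lower Bounds

Throughout this section, $q>m$, $\kappa\ge2$, $S\ge1$ and $n\ge m+\kappa+S$. Theorem 2.1(b) follows by combining Theorems 6.1 and 6.2.

### 6.1 The Cost of Moving

The first bound holds even for a method that knows $f$ in advance. We choose the equations so that $m$ places in every working set are spent on negligible corrections.

**Theorem 6.1** *We have $N^*\ge1$ and $N^*=\Omega((\kappa+S)/(q-m))$.*

*Proof* Let $1\le p\le n-m$, $P=\{m+1,\dots,m+p\}$ and $0<\eta\le1$. For $j\le m+p$, let the $j$-th column of $A$ be $\eta^jv_j$, where $v_j=(1,j,\dots,j^{m-1})^\top$. Let the other columns be zero. Any $m$ of the vectors $v_j$ are linearly independent. Let $\Gamma$ bound the absolute values of all coefficients that occur when one of the $v_j$ is expanded in a basis formed by $m$ others.

Take $b=0$ and $x^0=0$. Impose $0\le x_j\le\bar u$ for $j\in P$, where $\bar u\in[D/(2p),D]$ is chosen below. The other variables are unbounded.

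Let $d$ be a difference of feasible points that is nonzero on the first $m+p$ indices. Its support among these indices has more than $m$ elements. Let $B$ consist of the $m$ smallest, and let $R\subseteq P$ consist of the rest. Solving $Ad=0$ for the entries in $B$ gives
$$
|d_i|\le\Gamma\sum_{j\in R}\eta^{j-i}|d_j|\le\Gamma p\eta D\le\frac{D}{4mp^2}\qquad(i\in B), \tag{10}
$$
once $\eta$ is small enough.

Let $x^*$ be the feasible point with $x_j^*=D/(2p)$ on $P$ and $x_j^*=0$ for $j>m+p$. The computation in (10), with $B=\{1,\dots,m\}$ and $R=P$, shows that $\|x^*\|_1\le D$.

By (10), an iteration changes at most $q-m$ variables of $P$ by more than $D/(4p^2)$. During the first $\lfloor p/(2(q-m))\rfloor$ iterations, at least $p/2$ variables of $P$ therefore stay at most $D/(4p)$. We apply this to two instances, each of which has $x^*$ as an optimal solution.

First, take $p=\lfloor S\rfloor$, $\bar u=D/(2p)$ and
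$$
f(x)=-\frac{16\varepsilon}D\sum_{j\in P}x_j.
$$
Then $s(x^*)=p\le S$, and the error stays at least $2\varepsilon$ during these iterations.

Second, if $\kappa\ge128$, take $p=\lfloor\kappa/128\rfloor$, $\bar u=D$ and
$$
f(x)=\frac L2\sum_{j\in P}\Big(x_j-\frac D{2p}\Big)^2.
$$
Then $s(x^*)=1/2$, and the error stays at least $LD^2/(64p)\ge2\varepsilon$.

In both cases $N^*>p/(2(q-m))$. The first instance gives $N^*\ge1$, which also covers $\kappa<128$. □

### 6.2 The Cost of Information

The second bound holds for every working set size. As in [20], we smooth a maximum of affine functions with unknown signs. Geometric random offsets make the argument apply to randomized methods.

**Theorem 6.2** *We have $N^*=\Omega(T/\ln^2\kappa)$.*

*Proof* Since $N^*\ge1$, we may assume that $\kappa$ exceeds a large absolute constant. We take $A=0$, $b=0$, no bounds, and $x^0=0$.

*Step 1: Parameters.* Let $\kappa'=c\kappa/\ln^2\kappa$, where $c>0$ is a small absolute constant. Put
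$$
\nu=\lfloor\min\{\tfrac12\log_2n,\ \kappa'\}\rfloor\ge2.
$$
Let $h\in\{1,2,4,\dots\}$ be maximal with $h^2\nu\le\kappa'$, and put $k=h\nu$. Since $h\le\sqrt\kappa\le\sqrt n$,
$$
h2^\nu\le n,\qquad 8\le4k\le\kappa,\qquad k\ge\tfrac12\sqrt{\kappa'\nu}=\Omega(T/\ln^2\kappa). \tag{11}
$$

Let $H_1,\dots,H_h$ be the columns of a Hadamard matrix of order $h$. Let $G\in\mathbb R^{k\times n}$ have the columns $H_i\otimes\varsigma$, for $i\le h$ and $\varsigma\in\{-1,1\}^\nu$, and zero columns otherwise.

Draw $\sigma\in\{-1,1\}^k$ uniformly, and expand it as $\sigma=\sum_iH_i\otimes c_i$ with $c_i\in\mathbb R^\nu$. Each entry of $c_i$ is an average of $h$ independent signs. The standard maximal inequality for such averages gives $\mathbb E\|c_i\|_\infty\le\sqrt{2\ln(2\nu)/h}$.

Each $c_i$ is $\|c_i\|_\infty$ times a convex combination of sign vectors. Hence $Gy=\sigma$ has a solution with $\|y\|_1\le\sum_i\|c_i\|_\infty$. By Markov's inequality, with probability at least $49/50$ this solution satisfies
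$$
\|y\|_1\le R:=50\sqrt{2h\ln(2\nu)}. \tag{12}
$$

*Step 2: The objective.* Let $p=\ln(4k)\ge2$. For $v=(v_0,\dots,v_k)$, define the convex function
$$
\Phi(v)=\min_{d\in\mathbb R^{k+1}}\Big\{\max_j(v_j+d_j)+\|d\|_p^2\Big\}.
$$
The expression being minimized is at least $\max_jv_j-\|d\|_\infty+\|d\|_\infty^2$. Therefore
$$
\max_jv_j-\tfrac14\le\Phi(v)\le\max_jv_j,
$$
and every minimizer has $\|d\|_\infty\le1$. It follows that indices with $v_j<\max_iv_i-2$ can be omitted from the maximum without changing $\Phi$ near $v$. We call this property *locality*.

If $d$ is a minimizer for $v$, we may use $d-d'$ as a candidate for $v+d'$. By (2), $\Phi(v+d')$ is then at most $\Phi(v)$ plus a linear function of $d'$ plus $(p-1)e^2\|d'\|_\infty^2$. In particular, $\Phi$ is differentiable.

Independently of $\sigma$, draw independent offsets $o_1,\dots,o_k$ with
$$
\mathbb P(o_j=t)=\frac1k\Big(1-\frac1k\Big)^t,\qquad t=0,1,\dots.
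$$
Define
$$
\ell_j(x)=\sigma_j(Gx)_j-o_j,\qquad f_0(x)=\Phi\big(-2k,\ell_1(x),\dots,\ell_k(x)\big).
$$
The entries of $G$ lie in $[-1,1]$, so $f_0$ satisfies Assumption 1 with constant $L_0=15p$.

At $x^*=-4ky$, every $\ell_j$ is at most $-4k<-2k-2$. By locality, $f_0$ is constant near $x^*$. Thus $x^*$ is a minimizer, and $f_0(x^*)\le-2k$. Under (12), $\|x^*\|_1\le D_0:=4kR$. Any point with $\max_j\ell_j(x)\ge-k$ has error greater than $\varepsilon_0:=k/2$.

For sufficiently small $c$,
$$
\frac{L_0D_0^2}{\varepsilon_0}=O(h^2\nu\ln^2\kappa)\le\kappa.
$$
Whenever (12) holds, the rescaled function $f(x)=(\varepsilon/\varepsilon_0)f_0(D_0x/D)$ therefore satisfies Assumptions 1 and 2. A method that attains $N^*$ thus yields a method that queries $f_0$ at $N^*+1$ points and fails to find an $\varepsilon_0$-optimal one with probability at most
$$
\tfrac1{10}+\tfrac1{50}<\tfrac18. \tag{13}
$$

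*Step 3: What a query reveals.* Consider *slots* $(j,\varsigma,t)$, where $1\le j\le k$, $\varsigma=\pm1$ and $t=0,1,\dots$. A slot is *occupied* if $(\varsigma,t)=(\sigma_j,o_j)$. At a query $x$, its *height* is $\varsigma(Gx)_j-t$.

We answer the query by opening slots in order of decreasing height, with a fixed rule for ties. The first occupied slot has height $M=\max_j\ell_j(x)$. After reaching it, we continue through all slots of height at least $M-2$. By locality, the slots opened determine $f_0(x)$ and $\nabla f_0(x)$.

Call an opening *live* if it is the first opening of a slot $(j,\sigma_j,t)$ with $t\le o_j$. For fixed $j$ and $\varsigma$, slots are opened in order of increasing $t$. The geometric distribution is memoryless. Hence, conditional on $\sigma$ and on the past, each live opening finds an occupied slot with probability $1/k$.

In one query, the expected number of live openings up to the first occupied slot is therefore at most $k$. At most $3k$ live openings follow, because their heights lie in $[M-2,M]$. Thus
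$$
\mathbb E[\text{total number of live openings}]\le4k(N^*+1). \tag{14}
$$

*Step 4: What success requires.* Fix $j$. Consider a comparison run of the same length, with the same random choices of the method, in which $\ell_j$ is omitted from the maximum and no slot with index $j$ is occupied. This run is independent of $(\sigma_j,o_j)$. Let $E_j$ be the event that it opens one of the two slots $(j,\pm1,k-1)$. On $E_j$, let $\varsigma_j$ be the sign of the one opened first.

The event $o_j\ge k$ has probability $(1-1/k)^k\ge1/4$. On this event, the real run and the comparison run agree up to and including that opening. If $E_j$ does not occur, they agree throughout.

Suppose that $o_j\ge k$ and that $E_j$ does not occur. At each query, one of the slots $(j,\pm1,k-1)$ has height at least $1-k$ and is not opened. Hence $M\ge-k$ at each query, and the method fails. By (13), $\frac14(1-\mathbb P(E_j))<\frac18$, so $\mathbb P(E_j)>1/2$.

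By independence, the event $E_j\cap\{o_j\ge k,\ \sigma_j=\varsigma_j\}$ has probability at least $1/16$. On this event, the real run makes at least $k$ live openings with index $j$. Summing over $j$ and comparing with (14) gives
$$
4k(N^*+1)\ge k^2/16.
$$
Since $N^*\ge1$, it follows that $N^*\ge k/128$. The result now follows from (11). □

## 7 Examples

### 7.1 The Double-Sided Simplex

Let the only equation be $\sum_ix_i=b$, as in [1]. Suppose that $f$ is convex and differentiable on this whole hyperplane, and that its derivative along every line with direction $e_i-e_j$ is $L_{ij}$-Lipschitz. For a quadratic function, these are the local Lipschitz constants of [1]. The function
$$
x\mapsto f\Big(x-\big(\textstyle\sum_ix_i-b\big)e_1\Big)
$$
agrees with $f$ on $X$ and satisfies Assumption 1 with $L=\max_{i\ne j}L_{ij}$.

Since $T\le\kappa$, Corollary 5.1 gives a 2-coordinate method with
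$$
O(\kappa+S\ln\kappa)
$$
expected iterations, for arbitrary two-sided bounds. The dimension does not appear. By Theorem 2.1(b), the parameter $S$ cannot be omitted for the class of problems with one equation.

On the unit simplex, take $l=0$ and $u_i=\infty$. Then $D=2$ and $S=\|x^0\|_0$ are always valid. From a vertex, and for $\varepsilon\le L$, the bound is $O(L/\varepsilon)$, as for conditional gradient methods. The estimate in [1, Theorem 6.1] contains the factor $(n-1)^2$ and also depends on the size of the gradient.

### 7.2 SVM Training

In the dual SVM problem, the variables satisfy $0\le\alpha_i\le C$, and $L$ is the largest diagonal entry of the kernel matrix. Start from $\alpha=0$, and let $D\ge\max\{C,\|\alpha^*\|_1\}$ for a solution $\alpha^*$. Then $S=D/C$ is valid. For $\kappa\ge2$ and working sets of size $q\ge2$, the expected number of iterations is
$$
O\left(\frac{\kappa+(D/C)\ln\kappa}{q}+\sqrt{\kappa\ln n}\right).
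$$
The same bound holds when the model has $m$ equations instead of one, provided that $q\ge2m$.

### 7.3 Minimal Working Sets

Suppose that $n\ge m+\kappa+S$, $\kappa\ge q^2\ln n$ and $1\le S\le\kappa/\ln\kappa$. Then $qT\le\kappa$, and Theorem 2.1 is sharp up to a constant:
$$
N^*=\Theta\left(\frac{LD^2}{(q-m)\,\varepsilon}\right).
$$
If these conditions hold for $q=2m$, they also hold for $q=m+1$. The best method with $q=m+1$ then needs $\Theta(\kappa)$ iterations, whereas $q=2m$ needs $\Theta(\kappa/m)$. An iteration of the second kind changes at most twice as many variables as the first kind allows. With $q=2m$, the total number of variable changes is $O(\kappa)$, as it is for a single equation.

## 8 Conclusions

We bounded the number of iterations of feasible methods with working sets of size $q$ for smooth convex problems with $m$ linear equations and two-sided bounds. The upper bound holds for every constraint matrix, and for fixed $\kappa$ and $S$ it remains bounded as $n$ grows. For $n\ge m+\kappa+S$, it is optimal up to $O(\ln^2\kappa)$ when $q\ge2m$ or $\kappa\ge m^2\ln n$.

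Three questions remain open. First, when $q<2m$ and $\kappa<m^2\ln n$, our bounds can differ by a further factor of up to $q/(q-m)$, and we do not know which is closer to the truth. Second, the lower bound does not cover very high accuracy, where $\kappa$ is much larger than $n$. Third, we do not know whether the same trade-off can be attained by a deterministic method, or by one that decreases the objective at every iteration.
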